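\documentclass[onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\br}{\mathbf r}
\newcommand{\bp}{\mathbf p}
\newcommand{\bq}{\mathbf q}
\newcommand{\bd}{\mathbf d}
\newcommand{\bn}{\mathbf n}
\newcommand{\bs}{\mathbf s}
\newcommand{\M}{\mathcal M}
\newcommand{\Cc}{\mathcal C}
\newcommand{\K}{\mathcal K}
\newcommand{\dd}{\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dv}{div}
\allowdisplaybreaks

\begin{document}

\title{Universal Drift of Rotary Coverage Partitions in Weakly Fluctuating Convex Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The beacon-free rotary pointer partition of Zhai and Li balances workloads without a global reference point, and it leaves three degrees of freedom undetermined. This paper asks what becomes of them when the event density fluctuates slightly. The setting is $N\ge3$ agents in a smooth convex planar region, with a smooth positive nominal density, interior reference points and arbitrary positive gains. To leading order, a periodic fluctuation of amplitude $\eps$ moves a balanced partition by $\eps^2$ times a drift field in each period. It is proved that every smooth vector field that respects the cyclic relabeling of agents is approximated by such drift fields, with any number of derivatives, on any compact set of balanced partitions. Consequently, one fixed fluctuation pattern, applied at any sufficiently small amplitude, carries the reference points from a given compact set into a prescribed neighborhood of any interior point. Another pattern makes the partition chaotic. In both cases the workloads stay balanced up to $O(\eps)$.
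\end{abstract}

\section{Introduction}
Coverage control assigns a part of a region to each agent and places the agent so as to serve the events in that part~\cite{cortes}. When the agents have equal capacity, the parts are often required to carry equal workloads~\cite{pavone}. Rotary pointers achieve this with sectors. In~\cite{zfz} the pointers turn about a prescribed point. Zhai and Li~\cite{zl} removed this beacon by giving each agent its own reference point, and by moving the points and the pointers along the gradient of a single disagreement function. Their balanced partitions form a three-dimensional family, since neither the common reference point nor the overall rotation is fixed. Their analysis concerns a density that is unknown but constant in time. It is therefore natural to ask whether the partition comes back when the environment changes a little and comes back, and how far it can go if it does not.

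Coverage with time-varying densities has mainly been treated as a problem of tracking centroidal Voronoi configurations, by feedforward terms~\cite{lee}, singular perturbations~\cite{bao} or diffeomorphisms of the region~\cite{keene}. These works do not address motion along a continuum of equilibria. Such motion is known in other settings. Pseudoinverse control of a redundant manipulator is in general not repeatable~\cite{shamir}, and dissipative systems with symmetry acquire geometric phases~\cite{landsberg}. Mismatched distances set a rigid formation in motion~\cite{mou}, and noise drives gradient descent along a manifold of minimizers, possibly around a cycle~\cite{li}. The second-order mechanism used below is of this familiar kind. The new problem is to determine \emph{which} drifts occur, in the spirit of the realization of vector fields by parabolic equations~\cite{polacik}. The difficulty is that the environment has no feedback from the agents and reaches them only through integrals over sectors. A single density pattern has to produce the desired velocity at all partitions simultaneously.

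This paper solves that problem, up to approximation on compact sets, for $N\ge3$ agents in a smooth convex region with a smooth positive nominal density. To the author's knowledge, no such description was available for a coverage law. The contributions are the following: 1) The drift caused by a periodic fluctuation of amplitude $\eps$ is computed, and it is shown that no fluctuation of this amplitude causes a drift speed of larger order than $\eps^2$. 2) The drift fields are proved to be dense among all smooth vector fields that respect cyclic relabeling. 3) Fixed patterns are shown to exist that relocate the reference point, or produce positive topological entropy, at every sufficiently small amplitude. These conclusions hold for every choice of the gains.

Section~\ref{sec:pro} describes the model. Section~\ref{sec:main} contains the results and their proofs. Section~\ref{sec:num} evaluates the drift in an example, and Section~\ref{sec:con} concludes.

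\section{Problem Formulation}\label{sec:pro}
Throughout the paper, $\Omega\subset\mathbb R^2$ is a compact convex region with smooth boundary and interior $\Omega^\circ$, the density $\rho$ is smooth and positive on $\Omega$, and $N\ge3$. Smooth means $C^\infty$, and agent indices are taken modulo $N$. Put $\bd(\theta)=(\cos\theta,\sin\theta)^T$, $\bn(\theta)=(-\sin\theta,\cos\theta)^T$ and $\bar m=\frac1N\int_\Omega\rho$.

A ray is a pair $(\br,\theta)$ in $\mathcal R=\Omega^\circ\times S^1$. Its mass and first moment are
\[
a(\br,\theta)=\int\rho(\br+s\bd(\theta))\,ds,\qquad f(\br,\theta)=\int s\,\rho(\br+s\bd(\theta))\,ds,
\]
where $s\ge0$ runs up to the boundary. Both functions are smooth and positive, since rays leave $\Omega$ transversally. The workload swept by a moving ray is the 1-form
\[
\eta(\br,\theta)=f\,\dd\theta+a\,\bn(\theta)\cdot\dd\br .
\]

The state $z=(\varphi_i,\br_i)_{i=1}^N$ consists of phase angles in counterclockwise cyclic order and reference points in $\Omega^\circ$. The subregion $\Omega_i$ is the sector of $\Omega$ with apex $\br_i$ between the directions $\varphi_i$ and $\varphi_{i+1}$. By the Leibniz rule, its workload $m_i=\int_{\Omega_i}\rho$ satisfies
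\begin{equation}\label{eq:dm}
\dd m_i=\eta(\br_i,\varphi_{i+1})-\eta(\br_i,\varphi_i).
\end{equation}
Let $G(z)=(m_i-m_{i+1},\ \br_i-\br_{i+1})_{i=1}^N$ and $V=\frac12|G|^2$. The partition dynamics (4)--(5) of~\cite{zl} is
\begin{equation}\label{eq:dyn}
\dot\varphi_i=-\kappa_\varphi\,\partial V/\partial\varphi_i,\qquad \dot\br_i=-\kappa_r\nabla_{\br_i}V
\end{equation}
with gains $\kappa_\varphi,\kappa_r>0$. The positions of the agents do not enter it. It is the gradient flow of $V$ for the constant metric $\langle\cdot,\cdot\rangle=\sum_i(\dd\varphi_i^2/\kappa_\varphi+|\dd\br_i|^2/\kappa_r)$, to which orthogonality and adjoints will refer.

The points of $\M=G^{-1}(0)$ are called \emph{fans}. A fan has a common reference point $\br$ and workloads $m_i=\bar m$. It is determined by any one of its pointers $\bs_k=(\br,\varphi_k)$, and each $\bs_k:\M\to\mathcal R$ is a diffeomorphism. By \eqref{eq:dm}, varying the angles of a fan produces any change of workloads with zero sum. Hence, along $\M$, the derivative $DG$ is onto the $(3N-3)$-dimensional space of zero-sum sequences in which $G$ takes its values. A state near $\M$ is written $z=x+y$, where $x\in\M$ and $y\perp T_x\M$. The point $x$ is its \emph{nominal fan}. A vector field, form or distribution on $\M$ is \emph{symmetric} if it is invariant under the relabeling $i\mapsto i+1$, which is an isometry.

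Now let the density be $\rho(\bq)+\eps g(\bq,t)$, with a smooth \emph{pattern} $g$ and a small amplitude $\eps>0$. Then \eqref{eq:dyn} becomes
\begin{equation}\label{eq:forced}
\dot z=-(DE)^*E,\qquad E=G+\eps b_g,\qquad b_g=\Big(\int_{\Omega_i}g-\int_{\Omega_{i+1}}g,\ \mathbf 0\Big)_{i=1}^N .
\end{equation}
The vector $E$ is the actual disagreement of workloads and reference points. The problem is to describe the motions of the nominal fan that periodic patterns can cause.

\section{Main Result}\label{sec:main}
The drift of a periodic pattern is computed first. For slow patterns it reduces to a sum of bilinear expressions, whose span is then shown to be dense. The theorem and its corollaries follow from these two steps. Spaces of smooth objects on $\M$ carry the topology of uniform convergence of all derivatives on compact sets.

\subsection{Drift Analysis for Region Partition}

\begin{lemma}\label{lem:speed}
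For each compact $\Cc\subset\M$ there are $C,\eps_0>0$ with the following property. If $|g|\le1$ and $\eps<\eps_0$, then a solution of \eqref{eq:forced} that starts in $\Cc$ satisfies $|E|+|y|\le C\eps$ and $|\dot x|\le C\eps^2$ as long as $x\in\Cc$.
\end{lemma}

\begin{proof}
Formula \eqref{eq:dm} with $g$ in place of $\rho$ shows that $b_g$ and $Db_g$ are bounded independently of $g$. Thus $\dot G=-DG\,DG^*G+O(\eps)$. The operator $DG\,DG^*$ is uniformly positive definite near $\Cc$, so $G$, $y$ and $E$ are $O(\eps)$. On $\M$, the derivative of $z\mapsto x$ annihilates the range of $DG^*$. Its product with $(DE)^*$ is therefore $O(|y|+\eps)$, and $\dot x=O(\eps^2)$.
\end{proof}

For a function $g$ on $\Omega$ and $x\in\M$, let $\nu_g(x)$ be the unique normal vector with $DG\,\nu_g+b_g=0$. It is the smallest displacement that restores the balance to first order. Define the symmetric 1-form
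\[
\Lambda(g,h)=\langle\nu_g,\dd\nu_h\rangle-\langle\nu_h,\dd\nu_g\rangle .
\]

\begin{lemma}\label{lem:drift}
Each smooth pattern $g$ of period $P$ has a smooth symmetric \emph{drift field} $X_g$ on $\M$ with the following properties.
\begin{enumerate}
\item Let $\Cc\subset\M$ be compact and $\ell\ge0$. For small $\eps$, system \eqref{eq:forced} has a locally invariant $P$-periodic graph $\M_\eps=\{y=y_\eps(x,t)\}$ over a neighborhood of $\Cc$, with $y_\eps=O(\eps)$. On it $\dot x=O(\eps^2)$, and the period map is
\begin{equation}\label{eq:map}
x\mapsto x+\eps^2X_g(x)+O(\eps^3)\quad\text{in }C^\ell(\Cc).
\end{equation}
A solution starting in $\Cc$ stays within $O(\eps)e^{-ct}$, $c>0$, of a solution on $\M_\eps$, as long as the latter lies over that neighborhood.
\item For smooth functions $g_l,h_l$ on $\Omega$ and
\begin{equation}\label{eq:pattern}
g(\bq,t)=\sum_{l=1}^{L}\frac{g_l(\bq)\cos l\omega t+h_l(\bq)\sin l\omega t}{\sqrt{\pi l}},\qquad P=\frac{2\pi}{\omega},
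\end{equation}
one has $\langle X_g,\cdot\rangle\to\sum_l\Lambda(g_l,h_l)$ as $\omega\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The following form of the persistence theorem is used~\cite{hps,eldering}. Suppose that a smooth family of flows has, at $\eps=0$, a compact invariant manifold without boundary, on which the flow is isometric and whose normal directions contract exponentially. Then, for any finite order of smoothness and small $|\eps|$, the manifold persists as a graph that is jointly smooth of that order in the point and in $\eps$. It attracts a neighborhood exponentially, with asymptotic phase and uniform constants.

In the coordinates $(x,w)$ with $w=G(z)$, the unperturbed system has $\dot x=O(|w|^2)$ and $\dot w=-DG\,DG^*w$. Embed $\M\cong\Omega^\circ\times S^1$ in a 3-torus. Multiply the vector field \eqref{eq:forced} by a cutoff $0\le\chi(x)\le1$ that equals $1$ near $\Cc$, and add $-(1-\chi)w$ to $\dot w$. With $t$ modulo $P$ as an extra variable, the theorem applies to $\{w=0\}$. This gives $\M_\eps$ and the attraction.

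Write $y_\eps=\eps v+O(\eps^2)$. Then $E=\eps e+O(\eps^2)$, where $e=DG\,v+b_g=DG(v-\nu_g)$. As in Lemma~\ref{lem:speed}, $\dot x=\eps^2F(x,t)+O(\eps^3)$ for some $F$. The terms of order $\eps$ in \eqref{eq:forced} give
\[
\partial_tv=-DG^*e=-S(v-\nu_g),
\]
where $S=DG^*DG$ is positive definite on the normal space. This equation has a unique periodic solution $v$, which is smooth on all of $\M$.

Let $Y\in T_x\M$. Since $\partial_ty_\eps\perp Y$, one has $\langle\dot z,Y\rangle=\langle\dot x,Y\rangle+O(\eps^3)$. Since also $DG(x)Y=0$, equation \eqref{eq:forced} yields
\[
\langle F,Y\rangle=-e\cdot\big(D^2G(v,Y)+\partial_Yb_g\big)=-e\cdot(\partial_Ye-DG\,\partial_Yv)=-\tfrac12\partial_Y|e|^2-\langle\partial_tv,\partial_Yv\rangle .
\]
Thus \eqref{eq:map} holds with $X_g=\int_0^PF\,dt$, which is symmetric and independent of $\Cc$.

For \eqref{eq:pattern}, the $l$-th Fourier coefficient of $v$ is $(S+\ii l\omega)^{-1}S$ times that of $\nu_g$. So $v=\nu_g+O(\omega)$ as a smooth function of $(x,\omega t)$, and $\int_0^P|e|^2dt=O(\omega)$. Therefore
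\[
\langle X_g,Y\rangle=-\int_0^P\langle\partial_t\nu_g,\partial_Y\nu_g\rangle\,dt+O(\omega)=\sum_l\Lambda(g_l,h_l)(Y)+O(\omega),
\]
by orthogonality of the harmonics.
\end{proof}

\subsection{Span of the Drift Forms}
Let $\mathcal V$ be the linear span of the forms $\Lambda(\dv\mathbf F,\dv\mathbf H)$, where $\mathbf F,\mathbf H$ are smooth vector fields with compact support in $\Omega^\circ$. This subsection proves that $\mathcal V$ is dense among symmetric 1-forms. The proof takes a distribution that annihilates $\mathcal V$, confines its components to surfaces and then to curves, and finally shows that it vanishes.

On $\M$, a subscript $k$ on $a,f,\bd,\bn$ denotes the value at pointer $k$. By \eqref{eq:dm}, the form
\[
\eta=f_k\,\dd\varphi_k+a_k\alpha_k,\qquad\text{where }\alpha_k=\bn_k\cdot\dd\br,
\]
does not depend on $k$. The sign $\equiv$ denotes equality modulo multiples of $\eta$. Let $X_k$ be the vector field that slides $\br$ along pointer $k$ at unit speed with $\varphi_k$ fixed, so that $\eta(X_k)=\alpha_k(X_k)=0$. A pair $j\ne k$ is \emph{transverse} at a fan if its two pointers are not opposite. In that case $X_j,X_k$ is a basis of $\ker\eta$, and $\eta,\alpha_j,\alpha_k$ is a coframe.

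Let $\xi_j$ be the normal component of $-f_j^{-1}\partial/\partial\varphi_j$, and put
\[
Q_{jk}=\langle\xi_j,\xi_k\rangle,\qquad\Theta_{jk}=\langle\xi_j,\dd\xi_k\rangle-\langle\xi_k,\dd\xi_j\rangle .
\]
A \emph{kernel} is a smooth complex $2\times2$ matrix function $\K$ with compact support in $\Omega^\circ\times\Omega^\circ$. Its transform is the following function of two rays:
\[
W=\int_0^\infty\!\!\int_0^\infty\bn(\theta)^T\K(\bp,\bq)\,\bn(\theta')\,ds\,ds',\qquad\bp=\br+s\bd(\theta),\quad\bq=\br'+s'\bd(\theta').
\]
Let $W_{jk}=W(\bs_j,\bs_k)$. Split $\dd W_{jk}=\dd'W+\dd''W$ into the contributions of the first and the second ray, and set
\[
\Lambda_{jk}=Q_{jk}(\dd''W-\dd'W)+W_{jk}\Theta_{jk}.
\]
Where the pair $j,k$ is transverse, define for a function $w$ the 1-form
\[
L_{jk}w=\frac{\big(Q_{jk}X_jw+\Theta_{jk}(X_j)w\big)\alpha_k+\big(Q_{jk}X_kw-\Theta_{jk}(X_k)w\big)\alpha_j}{\bn_k\cdot\bd_j}.
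\]

\begin{lemma}\label{lem:alg}
\begin{enumerate}
\item One has $Q_{kk}>0$, $\sum_jQ_{jk}=0$ and $\xi_j+\xi_k\ne0$. Every fan has a transverse pair with $Q_{jk}\ne0$.
\item If $\K=\mathbf F(\bp)\mathbf H(\bq)^T$, then $\sum_{j,k}\Lambda_{jk}=\Lambda(\dv\mathbf F,\dv\mathbf H)$.
\item Where the pair $j,k$ is transverse,
\begin{equation}\label{eq:L}
\Lambda_{jk}\equiv L_{jk}W_{jk}-\frac{2Q_{jk}}{\bn_k\cdot\bd_j}\big(\dd'W(X_j)\,\alpha_k+\dd''W(X_k)\,\alpha_j\big).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:dm}, the vector $\sum_jc_jf_j^{-1}\partial/\partial\varphi_j$ is tangent to $\M$ exactly when all $c_j$ are equal. So $\sum_j\xi_j=0$ is the only linear relation among the $\xi_j$, and the first three assertions follow. Join $j\neq k$ by an edge when $Q_{jk}\ne0$. The sum of the $\xi_j$ over a connected component is orthogonal to the sum over the other indices, which is its negative. It is therefore zero, so the graph is connected. Opposite pairs form a matching, which cannot connect $N\ge3$ vertices. Hence some edge is transverse.

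The divergence theorem gives $\int_{\Omega_i}\dv\mathbf F=u_{i+1}-u_i$, where $u_j=\int_0^\infty\bn_j\cdot\mathbf F(\br+s\bd_j)\,ds$. Hence $\nu_{\dv\mathbf F}=\sum_ju_j\xi_j$, and substitution proves the second part.

For the third part, evaluate both sides on $X_j$ and on $X_k$. Use $\dd''W-\dd'W=\dd W_{jk}-2\dd'W=2\dd''W-\dd W_{jk}$ and $\alpha_k(X_j)=-\alpha_j(X_k)=\bn_k\cdot\bd_j$.
\end{proof}

In the rest of this subsection, $T$ is a symmetric, compactly supported distribution that acts on 1-forms on $\M$ and vanishes on $\mathcal V$. It is extended linearly to complex forms. Finite sums of products $\mathbf F\mathbf H^T$ are dense among kernels, and relabeling carries $\Lambda_{jk}$ to $\Lambda_{j+1,k+1}$. It follows that
\begin{equation}\label{eq:ann}
T\Big(\sum_{i=1}^N\Lambda_{ik}\Big)=0\qquad\text{for every kernel and every }k.
\end{equation}
The next proof isolates one term of this sum by a localized, oscillating backprojection, a standard device for Radon transforms~\cite{gs}.

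\begin{lemma}\label{lem:cross}
One has $T(w\eta)=0$ for every smooth $w$. Moreover, $T(L_{jk}w)=0$ for every smooth $w$ that vanishes near the fans whose pointers $j$ and $k$ are opposite.
\end{lemma}

\begin{proof}
Fix a fan $x_0$ and a pair $j,k$ that is transverse at $x_0$. Describe an oriented line $\{\bq:\bn(\theta)\cdot\bq=c\}$ by $(\theta,c)$. Let $\mathcal O$ be a small neighborhood of the pair of lines that carry the two pointers. A pair of lines in $\mathcal O$ meets in one point $\br$, and it is identified with the two rays issuing from $\br$. Let $\Delta(\theta,c,\theta',c')$ be the workload of the sector from the first ray to the second, minus its value at $x_0$. Then
\begin{equation}\label{eq:Delta}
\dd'\Delta=-\eta(\br,\theta)=-a\,\dd c-\big(f+a\,\bd(\theta)\cdot\br\big)\dd\theta,\qquad\dd''\Delta=\eta(\br,\theta').
\end{equation}
In particular, $\Delta_c$ and $\Delta_{c'}$ do not vanish.

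The center of mass of a ray is $\br+(f/a)\bd$. Choose disjoint closed discs $B,B'\subset\Omega^\circ$ about the centers of mass of the two pointers of $x_0$. Choose cutoffs $\chi,\chi'$ that are supported in these discs and equal $1$ near their centers. After shrinking first the discs and then $\mathcal O$, the following hold for every pair in $\mathcal O$:
\begin{itemize}
\item $\br\notin B\cup B'$ and $|\Delta|<\bar m$;
\item the cutoffs equal $1$ near the two centers of mass;
\item no line meeting both discs is parallel to a line of the pair.
\end{itemize}
For $w\in C_c^\infty(\mathcal O)$ and large $\lambda$, take
\[
\K(\bp,\bq)=\frac{\lambda^2}{4\pi^2}\chi(\bp)\chi'(\bq)\iint\big(|\Delta_c\Delta_{c'}|\,w\,e^{\ii\lambda\Delta}\big)\big(\vartheta,\bn(\vartheta)\cdot\bp,\vartheta',\bn(\vartheta')\cdot\bq\big)\,\bn(\vartheta)\bn(\vartheta')^Td\vartheta\,d\vartheta' .
\]
Then $W$ is an oscillatory integral in $(s,s',\vartheta,\vartheta')$. Its phase $\Psi$ satisfies
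\[
\Psi_s=\Delta_c\sin(\theta-\vartheta),\qquad\Psi_\vartheta=\Delta_\theta-\Delta_c\,\bd(\vartheta)\cdot\bp,
\]
and likewise in the primed variables. It suffices to estimate $W$ near each pair of rays with a common origin $\br$. All estimates below include derivatives.

If $\br\in B$, then the $s'$-integral has no endpoint contribution, and $\Psi_{s'}\ne0$ on the support by the third condition. Integration by parts gives $W=O(\lambda^{-\infty})$. The case $\br\in B'$ is the same.

If $\br\notin B\cup B'$, then neither integral has an endpoint contribution. At a critical point, $\vartheta=\theta$ and $\vartheta'=\theta'$ modulo $\pi$. So the lines of the two rays, suitably oriented, form a pair in $\supp w$. The orientations are those of the rays, since the rays point toward the discs. Hence $W=O(\lambda^{-\infty})$ unless the pair of rays belongs to $\supp w$.

Near pairs in $\mathcal O$, the function $W$ depends only on the two lines. By \eqref{eq:Delta}, there is exactly one critical point. It has $\vartheta=\theta$ and $\vartheta'=\theta'$, with $\bp,\bq$ at the centers of mass. The Hessian there has a zero $(s,s')$ block and the mixed block $-\mathrm{diag}(\Delta_c,\Delta_{c'})$. Its signature is thus $0$, and $|\det\Psi''|^{1/2}=|\Delta_c\Delta_{c'}|$. In this situation the stationary phase formula~\cite[Sec.~7.7]{hormander} states that $\int Ae^{\ii\lambda\Psi}$ equals $(2\pi/\lambda)^2e^{\ii\lambda\Psi}\big(|\det\Psi''|^{-1/2}A+O(\lambda^{-1})\big)$, evaluated at the critical point, smoothly in parameters. Therefore
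\[
W=e^{\ii\lambda\Delta}w_\lambda+O(\lambda^{-\infty}),\qquad w_\lambda\to w\ \text{ in }C_c^\infty(\mathcal O).
\]

If pointers $i,k$ of a fan form a pair in $\mathcal O$, then $\Delta$ is a multiple of $\bar m$ there. Hence $\Delta=0$ and $i=j$. By \eqref{eq:Delta},
\[
\sum_i\Lambda_{ik}=2\ii\lambda Q_{jk}w_\lambda\eta+Q_{jk}(\dd''w_\lambda-\dd'w_\lambda)+w_\lambda\Theta_{jk}+O(\lambda^{-\infty}).
\]
Dividing \eqref{eq:ann} by $\lambda$ and letting $\lambda\to\infty$ gives $T(Q_{jk}w\eta)=0$. A neighborhood of $x_0$ is embedded in $\mathcal O$ as $\{\Delta=0\}$, so $w$ restricts to an arbitrary test function near $x_0$. Lemma~\ref{lem:alg} and a partition of unity now prove the first claim.

Consequently, $T$ annihilates the term $2\ii\lambda Q_{jk}w_\lambda\eta$ for each $\lambda$. By the computation in \eqref{eq:L}, the next two terms are $\equiv L_{jk}w_\lambda$, because $w_\lambda$ depends only on lines. The limit $\lambda\to\infty$ gives $T(L_{jk}w)=0$, and a partition of unity proves the second claim.
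\end{proof}

Let $\Sigma_k$ be the set of fans in which pointer $k$ has an opposite pointer. Equivalently, the workload $\mu$ to the left of the line of pointer $k$ is a multiple of $\bar m$. With $a_k^-,f_k^-$ denoting the values on the reversed ray,
\[
\dd\mu=(f_k^--f_k)\,\dd\varphi_k-(a_k^-+a_k)\alpha_k\equiv-\big(a_k^-+a_kf_k^-/f_k\big)\alpha_k .
\]
So $\Sigma_k$ is a smooth surface, closed in $\M$ and invariant under $X_k$. The field $X_j$ crosses it transversally wherever the pair $j,k$ is transverse.

The following \emph{transport principle} will be used twice. Suppose that a scalar distribution $\tau$ satisfies $\tau(c_1Xw+c_0w)=0$ for all test functions $w$ on an open set, where $c_0,c_1,X$ are smooth and $c_1,X$ do not vanish. Then $\supp\tau$ is invariant under the local flow of $X$ in that set. Indeed, in a flow box a nonvanishing multiple of $\tau$ is independent of the flow variable.

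\begin{lemma}\label{lem:diag}
The scalar distribution $T_k(w)=T(w\alpha_k)$ is supported in $\Sigma_k$.
\end{lemma}

\begin{proof}
Identify $\M$ with $\mathcal R$ through $\bs_k$, so that $X_k=\bd(\theta)\cdot\nabla_\br$. Take $\Phi\in C_c^\infty(\mathcal R)$ and $\beta\in C_c^\infty(\Omega^\circ)$ such that no ray in $\supp\Phi$ has its origin in $\supp\beta$. Let $\beta_0,\beta_1$ be the mass and first moment of $\beta$ along pointer $k$. Then $X_k\beta_1=-\beta_0$, just as $X_kf_k=-a_k$. Consider the kernel
\begin{equation}\label{eq:radial}
\K(\bp,\bq)=-(X_k\Phi)(\bp,\vartheta)\,\beta(\bq)\,(\bq-\bp)\,\bn(\vartheta)^T,\qquad\vartheta=\arg(\bq-\bp).
\end{equation}

Sliding a ray along itself differentiates $W$ only through the endpoint of the integral. At $s=0$ one has $\bq-\bp=s'\bd_k$, so $\dd'W(X_j)=\beta_1(X_k\Phi)\,\bn_j\cdot\bd_k$. At $s'=0$ one has $\bn_j\cdot(\bq-\bp)=0$, so $\dd''W(X_k)=0$. Where the pair $j,k$ is transverse, \eqref{eq:L} becomes
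\begin{equation}\label{eq:off}
\Lambda_{jk}\equiv L_{jk}W_{jk}+2Q_{jk}\beta_1(X_k\Phi)\,\alpha_k .
\end{equation}

When the two rays coincide, the factor $\bn(\theta)\cdot(\bq-\bp)$ vanishes. Hence $W_{kk}=0$ and $\Lambda_{kk}=2Q_{kk}\dd''W$, and only this factor needs to be differentiated. Its differential $\dd''$ is $\alpha_k+s'\dd\varphi_k$, while $\bn(\vartheta)\cdot\bn_k=\mathrm{sgn}(s'-s)$. For fixed $\bq\in\supp\beta$,
\[
-\int_0^\infty(X_k\Phi)(\bp,\vartheta)\,\mathrm{sgn}(s'-s)\,ds=\Phi(\br,\varphi_k)-\Phi(\bq,\varphi_k)+\Phi(\bq,\varphi_k+\pi)=\Phi(\br,\varphi_k).
\]
Integration in $s'$ gives
\begin{equation}\label{eq:on}
\Lambda_{kk}=2Q_{kk}\Phi\,(\beta_0\alpha_k+\beta_1\dd\varphi_k)\equiv2Q_{kk}\Phi\,(\beta_0-\beta_1a_k/f_k)\,\alpha_k .
\end{equation}

For $j\ne k$, let $Z_j$ be the closed set of fans that have a point $\bp$ on pointer $j$ and a point $\bq\in\supp\beta$ on pointer $k$ with $(\bp,\vartheta)\in\supp\Phi$. Both $W_{jk}$ and $\Lambda_{jk}$ are supported in $Z_j$. If pointers $j,k$ of a fan in $Z_j$ are opposite, then
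\begin{equation}\label{eq:opp}
\br\in[\bp,\bq]\quad\text{and}\quad\varphi_k=\vartheta .
\end{equation}
In that case $(\bp,\vartheta)$ lies on the same oriented line as pointer $k$, and so it belongs to $\Sigma_k$.

Now suppose that $\supp\Phi$ misses $\Sigma_k$. Then the pair $j,k$ is transverse throughout $Z_j$, and Lemma~\ref{lem:cross} gives $T(L_{jk}W_{jk})=0$. Insert \eqref{eq:off} and \eqref{eq:on} into \eqref{eq:ann}, and use $\sum_{j\ne k}Q_{jk}=-Q_{kk}$. The result is
\[
0=T_k\Big(Q_{kk}\big(\beta_1X_k\Phi-\beta_0\Phi+\beta_1\Phi\,a_k/f_k\big)\Big)=T_k\Big(Q_{kk}f_k\,X_k\big(\beta_1\Phi/f_k\big)\Big).
\]
Given a fan outside $\Sigma_k$, let $\beta$ be a small nonnegative bump centered further along pointer $k$. Then $\beta_1>0$ near this fan, and $\beta_1\Phi/f_k$ is an arbitrary test function there. By the transport principle, $\supp T_k\setminus\Sigma_k$ is a union of complete orbits of $X_k$. Along each such orbit $\br$ tends to $\partial\Omega$, whereas $T$ has compact support. So this set is empty.
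\end{proof}

\begin{lemma}\label{lem:dense}
The space $\mathcal V$ is dense in the space of smooth symmetric 1-forms on $\M$.
\end{lemma}

\begin{proof}
By the Hahn--Banach theorem and averaging over relabelings, it suffices to show that $T=0$. Suppose that $x_0\in\supp T$. Choose a transverse pair with $Q_{jk}(x_0)\ne0$, and work near $x_0$.

\emph{Reduction to a curve.} Outside $\Sigma_j$ one has $T_j=0$. There the identity $T(L_{jk}w)=0$ is a transport equation for $T_k$ along $X_j$. But $\supp T_k\subset\Sigma_k$, and $X_j$ crosses $\Sigma_k$. Hence $T_k=0$ outside $\Sigma_j$. Likewise $T_j=0$ outside $\Sigma_k$. Since $\eta,\alpha_j,\alpha_k$ is a coframe, $T$ is supported near $x_0$ in $\Gamma=\Sigma_j\cap\Sigma_k$. Each of $X_j,X_k$ is tangent to one of the two surfaces and crosses the other. So $\Gamma$ is a smooth curve, tangent to neither field.

Choose coordinates $(u_0,u_1,u_2)$ with $\Gamma=\{u_1=u_2=0\}$. A distribution supported in a submanifold is locally a finite sum of distributions on that submanifold applied to transversal derivatives~\cite[Thm.~2.3.5]{hormander}. Thus, for forms $\alpha$ supported near $x_0$,
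\[
T(\alpha)=\sum_{|\gamma|\le M}T^\gamma\big(\partial^\gamma_{u_1,u_2}\alpha|_\Gamma\big),
\]
where differentiation and restriction act on all three coefficients of $\alpha$. Take the least $M$ for which this holds in some neighborhood of $x_0$. Let $\psi=\zeta_1u_1+\zeta_2u_2$ with $\zeta\in\mathbb R^2$. If test forms $\alpha^\lambda$ have a fixed compact support there, are bounded in $C^\infty$, and have coefficients converging on $\Gamma$ to those of $\alpha$, then
\begin{equation}\label{eq:top}
(\ii\lambda)^{-M}T(e^{\ii\lambda\psi}\alpha^\lambda)\to\sum_{|\gamma|=M}\zeta^\gamma T^\gamma(\alpha|_\Gamma)\qquad(\lambda\to\infty).
\end{equation}

\emph{Removal of the top order.} Let $k^*$ be the pointer opposite to $k$ on $\Sigma_k$ near $x_0$, and put $\hat Q=Q_{kk}+Q_{k^*k}$. This quantity and its analogue for $k^*$ add up to $|\xi_k+\xi_{k^*}|^2>0$. Exchanging $k$ and $k^*$ only changes the signs of $\alpha_k$ and $X_k$ on $\Gamma$. One may therefore assume that $\hat Q(x_0)\ne0$.

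Fix $\zeta$ with $X_k\psi(x_0)\ne0$, which excludes only one line of vectors $\zeta$. Identify $\M$ with $\mathcal R$ through $\bs_k$. Let $U=B\times J$ be a product of an open disc and an open arc about $x_0$, so small that all the local statements above hold on $U$ and $\hat QX_k\psi\ne0$ there. Use the kernel \eqref{eq:radial} with a bump $\beta$ supported in $B$ and with
\[
\Phi=(\ii\lambda)^{-1}\chi e^{\ii\lambda\psi}.
\]
Here $\chi$ is any test function supported in a sufficiently small neighborhood of $x_0$, on which $\beta_1>0$.

By \eqref{eq:opp}, the fans in $Z_i$ with opposite pointers $i,k$ lie in a compact subset of $U$, and they occur only for $i=k^*$. So \eqref{eq:off} and Lemma~\ref{lem:cross} apply to all $i\ne k,k^*$. The corresponding coefficients $Q_{ik}$ add up to $-\hat Q$. Together with \eqref{eq:on}, this gives
\begin{equation}\label{eq:rest}
T\Big(\sum_{i\ne k^*}\Lambda_{ik}\Big)=T\Big(e^{\ii\lambda\psi}\big(-2\hat Q\beta_1(X_k\psi)\chi\,\alpha_k+O(\lambda^{-1})\big)\Big).
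\end{equation}

It remains to treat $\Lambda_{k^*k}$. The part of $\supp T\cap Z_{k^*}$ inside $U$ lies on $\Gamma$, so it is compact by the preceding paragraph. The part outside $U$ is also compact. Near the latter part, the pair $k^*,k$ is transverse and $\Phi=0$. There \eqref{eq:off} and Lemma~\ref{lem:cross}, applied to a cutoff of $W_{k^*k}$, show that the contribution is zero. Hence $T(\Lambda_{k^*k})=T(\chi_1\Lambda_{k^*k})$, where $\chi_1\in C_c^\infty(U)$ equals $1$ near the former part and is supported as close to it as desired.

The integrals defining $\Lambda_{k^*k}$ have phase $\psi(\bp,\vartheta)$. For fans on $\Gamma$, its $s$-derivative is $-X_k\psi\ne0$ on the support of the integrand. The derivative is therefore nonzero for all fans in $\supp\chi_1$. At the endpoint $s=0$ the phase is $\psi(\br,\varphi_k)$, independently of $s'$. The amplitudes are $O(1)$, except where $\dd'$ or $\dd''$ falls on the exponential. Those terms are $O(\lambda)$, but they keep the factor $\bn_{k^*}\cdot(\bq-\bp)=s'\,\bn_{k^*}\cdot\bd_k$. Repeated integration by parts in $s$ yields
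\[
\chi_1\Lambda_{k^*k}=e^{\ii\lambda\psi}\big((\bn_{k^*}\cdot\bd_k)\,O(1)+O(\lambda^{-1})\big),
\]
with bounds in $C^\infty$. The factor $\bn_{k^*}\cdot\bd_k$ vanishes on $\Gamma$, so this term contributes nothing to the limit \eqref{eq:top}.

From \eqref{eq:ann}, \eqref{eq:top} and \eqref{eq:rest}, after absorbing the nonvanishing factor $\hat Q\beta_1X_k\psi$ into $\chi$,
\[
\sum_{|\gamma|=M}\zeta^\gamma T^\gamma(\chi\alpha_k|_\Gamma)=0
\]
for all $\chi$ supported near $x_0$. Taking $M+1$ pairwise nonproportional vectors $\zeta$ shows that each $T^\gamma$ with $|\gamma|=M$ annihilates the multiples of $\alpha_k$ near $x_0$. The same argument applies to $\alpha_j$. For $\eta$, the conclusion follows from Lemma~\ref{lem:cross} and \eqref{eq:top}. So these $T^\gamma$ vanish near $x_0$. This contradicts the minimality of $M$ if $M>0$, and it contradicts $x_0\in\supp T$ if $M=0$.
\end{proof}

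The hypothesis $N\ge3$ is needed in Lemma~\ref{lem:dense}. For two agents $\xi_2=-\xi_1$, so each generator of $\mathcal V$ has the form $Q_{11}(u\,\dd v-v\,\dd u)$, where $u,v$ are integrals over $\Omega_1$. When the two pointers are opposite, sliding along $X_1$ leaves $\Omega_1$ unchanged. All forms in $\mathcal V$ then vanish on $X_1$.

\subsection{Design of Density Fluctuation}
By Lemma~\ref{lem:drift}, every drift field is symmetric. Up to approximation, this is the only restriction.

\begin{theorem}\label{thm}
Let $\Omega$ be a smooth compact convex region, $\rho$ a smooth positive density, $N\ge3$ and $\kappa_\varphi,\kappa_r>0$. Let $X$ be a smooth symmetric vector field on $\M$, let $\Cc\subset\M$ be compact, and let $\ell\ge0$ and $\delta>0$. Then there is a pattern $g$ of the form \eqref{eq:pattern}, vanishing near $\partial\Omega$ and with $\int_\Omega g(\bq,t)\,d\bq=0$ for all $t$, such that
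\[
\|X_g-X\|_{C^\ell(\Cc)}<\delta .
\]
The pattern does not depend on $\eps$. For every sufficiently small $\eps>0$, the period map of \eqref{eq:forced} on $\M_\eps$ is \eqref{eq:map}, and $E=O(\eps)$ on $\M_\eps$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:dense}, there is a finite sum $\sum_l\Lambda(g_l,h_l)$ whose dual vector field is within $\delta/2$ of $X$ in $C^\ell(\Cc)$. Real coefficients have been absorbed into the $g_l$. All $g_l,h_l$ are divergences of compactly supported fields, so they vanish near $\partial\Omega$ and have zero integral. Insert them into \eqref{eq:pattern}, fix $\omega$ small enough, and apply Lemma~\ref{lem:drift}.
\end{proof}

Reducing the amplitude thus slows the drift without changing its leading-order trajectories. Two consequences follow under the hypotheses of Theorem~\ref{thm}.

\begin{corollary}\label{cor:herd}
Let $\br^*\in\Omega^\circ$, let $\Cc\subset\M$ be compact, and let $\delta>0$. There is a periodic pattern such that, for every sufficiently small $\eps>0$, each solution of \eqref{eq:forced} starting in $\Cc$ exists for all $t\ge0$, keeps $E=O(\eps)$, and satisfies
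\[
\limsup_{t\to\infty}|\br_i(t)-\br^*|<\delta\qquad\text{for all }i.
\]
\end{corollary}

\begin{proof}
Let $X$ be the unique vector field in $\ker\eta$ with $\dot\br=\br^*-\br$. It is symmetric. The function
\[
\phi(\br)=\inf\{c>0:\br-\br^*\in c(\Omega-\br^*)\}
\]
is Lipschitz and positively homogeneous in $\br-\br^*$. Choose $c_0<c_1<1$ with $\phi<c_0$ on $\Cc$, and choose $0<\delta'<\min\{c_0,\delta/\mathrm{diam}\,\Omega\}$. Apply Theorem~\ref{thm} on the compact set of fans with $\phi\le c_1$. If the accuracy is high enough and $\eps$ is small, one period on $\M_\eps$ changes $\phi$ to at most $(1-\eps^2)\phi+\eps^2\delta'$. Within a period, $\phi$ varies by $O(\eps^2)$. A solution on $\M_\eps$ that starts with $\phi\le c_0$ therefore keeps $\phi<c_1$ forever, and it has $\limsup\phi\le\delta'+O(\eps^2)$. By Lemma~\ref{lem:drift}, every solution starting in $\Cc$ stays within $O(\eps)$ of such a solution. The claim follows from $|\br-\br^*|\le\phi(\br)\,\mathrm{diam}\,\Omega$.
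\end{proof}

The relocation in Corollary~\ref{cor:herd} takes time $O(\eps^{-2})$. By Lemma~\ref{lem:speed}, this order is optimal for covering a fixed distance.

\begin{corollary}\label{cor:chaos}
For every nonempty open set $U\subset\M$ there is a periodic pattern such that, for every sufficiently small $\eps>0$, the period map of \eqref{eq:forced} has positive topological entropy on a compact forward-invariant set. On this set the nominal fans lie in $U$ and $E=O(\eps)$.
\end{corollary}

\begin{proof}
Take a closed ball in $U$ that is disjoint from its relabelings. Inside it, suspend Smale's horseshoe in a solid torus, and extend the resulting field to a symmetric field $X$ on $\M$. Then $X$ has a cross-section containing a square $R$ with two disjoint vertical strips $R_0,R_1$. The return map stretches each strip horizontally beyond both sides of $R$, and keeps it strictly between the top and bottom of $R$.

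Apply Theorem~\ref{thm} on the ball with $\ell=1$. With $F$ as in the proof of Lemma~\ref{lem:drift}, the periodic change of variables $\tilde x=x-\eps^2\int_0^t(F-X_g/P)\,dt'$ turns the dynamics on $\M_\eps$ into
\[
d\tilde x/d\tau=X_g(\tilde x)+O(\eps),\qquad\tau=\eps^2t/P .
\]
For small $\delta$ and $\eps$, this is a uniformly small time-dependent perturbation of $X$. By Gronwall's inequality and transversality, a solution starting in $R_0\cup R_1$ at any time returns to the section close to its horseshoe image. The return takes a bounded time and depends continuously on the initial point and time.

The crossing argument for topological horseshoes~\cite{ky} now applies. Consider a path of initial points and times whose points cross $R$ horizontally. For each $i\in\{0,1\}$, it has a subpath in $R_i$ whose returns again cross $R$. Nested compact subpaths give, for every binary sequence, a solution that starts at $t=0$ and visits the strips in that order. Two such solutions that stay sufficiently close cross the section at nearly the same times, so they visit the same strips. For fixed $\eps$, there are hence $2^n$ orbits of the period map that separate pairwise by a fixed distance within $O(n)$ periods. The closure of the union of all these orbits is the required set.
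\end{proof}

The drift comes from the gradient law \eqref{eq:dyn}, and a beacon-free law need not have it. The pointer law $\dot\varphi_i=\kappa_\varphi(m_i-m_{i-1})$ of~\cite{zfz} conserves $\sum_i\varphi_i$, as observed there. The plain consensus law $\dot\br_i=-\kappa_r(2\br_i-\br_{i-1}-\br_{i+1})$ conserves $\sum_i\br_i$. Both statements hold for any time-varying density, and the three conserved quantities are local coordinates on $\M$. Under the combination of these two laws, a partition that remains nearly balanced cannot drift.

\section{Numerical Example}\label{sec:num}
Simple patterns already cause drift. The values below come from Lemma~\ref{lem:drift} in closed form, without simulation. Let $\Omega$ be the unit disc with $\rho=1$, and let $g(\bq,t)=\bq\cdot\bd(\omega t)$ be a slowly turning density gradient. As $\omega\to0$, the form $\langle X_g,\cdot\rangle$ tends to $\pi\Lambda(q_1,q_2)$.

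At a fan with $\br=\mathbf 0$, the pointers are equally spaced, $a=1$ and $f=1/2$. The tangent vectors are those with $\dot\varphi_j=\mathrm{const}-2\bn_j\cdot\dot\br$. For a constant vector $\mathbf e$, one has $\int_{\Omega_i}\bq\cdot\mathbf e\,d\bq=-\frac13(\bn_{i+1}-\bn_i)\cdot\mathbf e$. The vector $\nu_{\bq\cdot\mathbf e}$ has the components
\[
\delta\varphi_j=c\,\bn_j\cdot\mathbf e,\qquad\delta\br_j=c\,\frac{\kappa_r}{\kappa_\varphi}\,\mathbf e,\qquad c=\frac{2\kappa_\varphi}{3(\kappa_\varphi+2\kappa_r)} .
\]
Indeed, this vector restores the balance because $c/2+c\kappa_r/\kappa_\varphi=1/3$. It is normal because $\sum_j\bn_j=\mathbf 0$ and $\sum_j\bn_j\bn_j^T=\frac N2\mathbf I_2$.

A rotation by $2\pi/N$ followed by relabeling fixes the fan and preserves $\Lambda(q_1,q_2)$, so the limiting drift has $\dot\br=\mathbf 0$. For $Y=\sum_j\partial/\partial\varphi_j$ one finds $\Lambda(q_1,q_2)(Y)=Nc^2/\kappa_\varphi$ and $\langle Y,Y\rangle=N/\kappa_\varphi$. In each period the fan therefore turns through the angle
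\[
\eps^2\Big(\frac{4\pi\kappa_\varphi^2}{9(\kappa_\varphi+2\kappa_r)^2}+O(\omega)\Big)+O(\eps^3),
\]
where the last term is for fixed $\omega$. The leading coefficient does not depend on $N$. The gains $\kappa_\varphi=0.045$ and $\kappa_r=0.05$ of~\cite{zl} give $c=6/29$ and a leading rotation of about $0.134\,\eps^2$ radians per period.

\section{Conclusion}\label{sec:con}
For at least three agents in a smooth convex region with a smooth positive density, the closure of the drift fields of the beacon-free rotary partition consists of all smooth symmetric vector fields. Arbitrarily weak periodic fluctuations can therefore relocate the partition or make it chaotic, while the disagreement seen by the agents stays of the order of the amplitude. The proof uses duality, so it gives no bound on the period or on the number of harmonics that a prescribed drift requires. Such bounds, and the case of nonconvex regions, remain open.

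\end{document}
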